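# A Short Regret Analysis of RANDOMIST, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

RANDOMIST (Metelli, Papini, D'Oro, and Restelli 2021) is a randomized algorithm for policy optimization with mediator feedback. Its main theorem asserts constant regret when all divergences between policies are finite, and logarithmic regret in general. We give a short, elementary proof of both guarantees, for the same algorithm and under the same hypotheses, but with larger additive terms that do not depend on the horizon. The theorem cannot be proved exactly as published. For every admissible choice of the two exploration constants, we construct an instance that violates both bounds of its second part. When the exploration parameter is large enough relative to the number of policies and the standard translation is used, our proof gives all the published bounds unchanged.

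## 1 Introduction

In Policy Optimization (PO), a trajectory generated by one policy carries information about the others. Metelli et al. (2021) call this *mediator feedback*. Their algorithm, RANDOMIST, combines the truncated Multiple Importance Sampling (MIS) estimator of Papini et al. (2019) with the Bernoulli perturbations of Kveton et al. (2019).

The original regret analysis, the only one we know of, has two drawbacks. First, it is long. It uses a general regret decomposition for randomized exploration, four separate estimates of the resulting terms, and a bound on the expected reciprocal of the probability of optimism. Second, it treats the estimator as a sum of independent variables. In fact, the weight of each trajectory depends on later decisions, which depend on that trajectory.

This paper makes two contributions. The first is a direct proof that accounts for this dependence (Theorem 1). It needs neither the decomposition nor the reciprocal bound, and it improves the coefficient of $\log n$. **It falls short of the published statement in the additive terms.** The second contribution shows that a change is unavoidable: the published logarithmic and instance-independent bounds are false (Theorem 2).

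Section 2 fixes the notation. Section 3 recalls the published claim and states our results. Section 4 reviews related work, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Preliminaries

**Policy Optimization.** Let $\Theta=[K]$ with $K\ge2$. Executing policy $\theta$ produces a trajectory $\tau$ with density $p_\theta$ and return $\mathcal R(\tau)\in[0,1]$. Let $J(\theta)=\int p_\theta\mathcal R$, and fix an optimal policy $\theta^*$, not necessarily unique. Write $J^*=J(\theta^*)$ and $\Delta(\theta)=J^*-J(\theta)$, and let $\Delta_0$ be the smallest positive gap. The regret is $R(n)=\sum_{t\le n}\Delta(\theta_t)$, and $T_t(\theta)$ counts the executions of $\theta$ before round $t$. With $d_2(p\|q)=\int p^2/q\in[1,\infty]$, set
$$v(\theta)=\max_{\theta'}d_2(p_\theta\|p_{\theta'}),\qquad v^*(\theta)=\max\{v(\theta),v(\theta^*)\},\qquad v=\max_\theta v(\theta).$$

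**Truncated Multiple Importance Sampling.** Draw independent trajectories $\tau_{k,i}\sim p_k$ in advance, and reveal $\tau_{k,i}$ at the $i$-th execution of $k$. Fix $\alpha>1$, a round $t\ge2$, and a policy $\theta$. For a deterministic vector of counts $N\in\mathbb N^K$, let
$$S_N=\sum_kN_kp_k,\qquad \frac1{\eta(N)}=\int\frac{p_\theta^2}{S_N},\qquad \rho(N)=\sqrt{\frac{\alpha\log t}{\eta(N)}}.$$
When $\eta(N)>0$, define
$$f_N=\min\left\{\frac{\sqrt{t/(t-1)}}{\eta(N)\rho(N)},\frac{p_\theta}{S_N}\right\}\mathcal R,\qquad \check J(N)=\sum_k\sum_{i\le N_k}f_N(\tau_{k,i}).$$
The mean of $\check J(N)$ is $\mu(N)=\int f_NS_N$, and its fluctuation is $Z(N)=\check J(N)-\mu(N)$.

We write $\eta_t(\theta),\rho_t(\theta),\check J_t(\theta),\mu_t(\theta),Z_t(\theta)$ for the values at the random vector $N=T_t$. Then $\check J_t(\theta)$ is exactly the estimator of Metelli et al., with mixture $\Phi_t=S_{T_t}/(t-1)$ and truncation $M_t(\theta)=\sqrt{t\,d_2(p_\theta\|\Phi_t)/(\alpha\log t)}$. Their $\mathbb E[\check J_t(\theta)]$, taken over $\tau_i\sim p_{\theta_i}$ for the given sequence of policies (their Section 4), is our $\mu_t(\theta)$.

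**RANDOMIST.** If $v<\infty$, the algorithm starts by executing a given policy $\theta_1$. Otherwise, following the initialization described in their Appendix D, it first executes once each policy with $v(\theta)=\infty$. In every later round it executes a maximizer of the index
$$I_t(\theta)=\check J_t(\theta)+b_t(\theta)+\xi_t(\theta),\qquad \xi_t(\theta)=\frac{\mathrm{Bin}(\lceil a\eta_t(\theta)\rceil,1/2)}{\eta_t(\theta)}-\frac a2.$$
The translation $b_t(\theta)\ge0$ is determined by the past, and the binomials are independent given the past. The rounding follows their Appendix F. Subtracting $a/2$ from all indices changes no decision.

## 3 Regret of RANDOMIST

All sums below run over suboptimal policies. Let
$$G(x)=\sum_\theta\frac{(188+32a)\,x\,v^*(\theta)}{\Delta(\theta)}\log\frac{(94+16a)\,x\,v^*(\theta)}{\Delta(\theta)^2}.$$

**Published claim** (Metelli et al. 2021, Section 6). *Let $\alpha>1$.*

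*(a) If $v<\infty$, $a\ge0$ and $b_t\le\rho_t$, then*
$$\mathbb ER(n)\le G(\alpha)+\Delta(\theta_1)+\frac{\alpha+3}{\alpha-1}\min\{1,\sqrt{2\log v}\}K.\tag{1}$$

*(b) If $a>8$ and $J-\mu_t\le b_t\le\rho_t$, then, for an explicit $c>2$ depending only on $a$,*
$$\mathbb ER(n)\le\sum_\theta\frac{(52+110a)c\alpha}{\Delta(\theta)}\log n+2\frac{\alpha+1}{\alpha-1}K,\tag{2}$$
$$\mathbb ER(n)\le2\sqrt{(52+110a)c\alpha Kn\log n}+2\frac{\alpha+1}{\alpha-1}K.\tag{3}$$

We prove the following.

**Theorem 1.** *Let $\alpha>1$.*

*(a) Under the hypotheses of part (a) of the claim, (1) holds whenever $K\le2\alpha+1$. For every $K$, it holds with $G(\alpha)$ replaced by $G(\bar\alpha)$, where $\bar\alpha=\max\{\alpha,(\alpha+K-1)^2/(9\alpha)\}$. Moreover,*
$$\mathbb ER(n)\le G(\alpha)+C(K,\alpha).$$

*(b) Under the hypotheses of part (b) of the claim,*
$$\mathbb ER(n)\le\sum_\theta\frac{48a\alpha}{\Delta(\theta)}\log n+C(K,\alpha,a,\Delta_0).$$

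*(c) If $a>8$, $b_t=\rho_t$ and $\alpha\ge4(K+1)$, then (2) and (3) hold. In fact,*
$$\mathbb ER(n)\le K+\min\left\{\sum_\theta\frac{144a\alpha}{\Delta(\theta)}\log n,\ 12\sqrt{a\alpha Kn\log n}\right\}.$$

*Each $C$ is finite and depends only on the displayed arguments.*

The additive term in (b) cannot be restored to its published value. This is so even for $b_t=\rho_t$, the translation used in the experiments of Metelli et al.

**Theorem 2.** *Fix any $\alpha>1$ and $a>8$, and let $b_t=\rho_t$. For large $m$, put $L=\log m$ and $n=\lfloor mL^6\rfloor$. There is a one-step problem with $K=2m+1$ policies, a unique optimal policy, and $\Delta_0=L^{-2}$, on which*
$$\mathbb ER(n)\ge(1-o(1))\,mL^4.$$
*The right-hand sides of (2) and (3) are $O(mL^3)$ and $O(mL^{7/2})$, so both inequalities fail.*

In this problem, the optimal policy is evaluated from the trajectories of many suboptimal ones. Adaptive sampling gives each of them a small negative bias. Pooling their data shrinks the variance, and with it the exploration bonus, but leaves the bias intact.

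## 4 Related Works

**Mediator Feedback.** Bias and concentration bounds for truncated MIS with fixed counts are due to Papini et al. (2019), and we rederive the versions we need. Eldowa et al. (2024) and Drazkowski et al. (2026) analyze other algorithms for this feedback model. Theorem 2 concerns RANDOMIST only.

**Randomized Exploration.** Our proof of Theorem 1(b) follows the strategy of Kaufmann, Korda, and Munos (2012), who show that the optimal arm is rarely undersampled. Comparing the tail of a binomial perturbation with that of the estimator is the idea of Kveton et al. (2019). The exchange argument in part (c) is the simplest case of one by Agrawal and Goyal (2013). Lemma 2 uses the standard devices of geometric peeling and chaining.

**Adaptively Collected Data.** Marin, Pudlo, and Sedki (2012) discuss the dependence and bias created by adaptive MIS weights. The negative bias of sample means in bandits is studied by Nie et al. (2018) and Shin, Ramdas, and Rinaldo (2019), and is quantified for UCB algorithms by Wang, Chen, and Lu (2026). Theorem 2 turns this known effect into a regret lower bound.

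## 5 Discussion and Conclusions

The constant and logarithmic regret of RANDOMIST follow from one concentration lemma and elementary binomial estimates. Adaptive weights, however, force a worse additive term than the published one. We have neither proved nor refuted the exact inequality (1) for $K>2\alpha+1$. We have also not optimized the constants $C$, which our argument makes very large. Their correct order is open.

## References

- Agrawal, S.; and Goyal, N. 2013. Further Optimal Regret Bounds for Thompson Sampling. *AISTATS*.
- Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd ed. Wiley.
- Drazkowski, H.; Lee, W.-C.; Orabona, F.; and Seldin, Y. 2026. Best-of-Both-Worlds Causal Bandits with Mediator Feedback. arXiv:2612.48989.
- Eldowa, K.; Cesa-Bianchi, N.; Metelli, A. M.; and Restelli, M. 2024. Information Capacity Regret Bounds for Bandits with Mediator Feedback. *JMLR* 25.
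- Kaufmann, E.; Korda, N.; and Munos, R. 2012. Thompson Sampling: An Asymptotically Optimal Finite-Time Analysis. *ALT*.
- Kveton, B.; Szepesvári, C.; Ghavamzadeh, M.; and Boutilier, C. 2019. Perturbed-History Exploration in Stochastic Multi-Armed Bandits. *IJCAI*.
- Marin, J.-M.; Pudlo, P.; and Sedki, M. 2012. Consistency of the Adaptive Multiple Importance Sampling. arXiv:1211.2548.
- Metelli, A. M.; Papini, M.; D'Oro, P.; and Restelli, M. 2021. Policy Optimization as Online Learning with Mediator Feedback. *AAAI*. arXiv:2012.08225.
- Nie, X.; Tian, X.; Taylor, J.; and Zou, J. 2018. Why Adaptively Collected Data Have Negative Bias and How to Correct for It. *AISTATS*.
- Papini, M.; Metelli, A. M.; Lupo, L.; and Restelli, M. 2019. Optimistic Policy Optimization via Multiple Importance Sampling. *ICML*.
- Shin, J.; Ramdas, A.; and Rinaldo, A. 2019. Are Sample Means in Multi-Armed Bandits Positively or Negatively Biased? arXiv:1905.11397.
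- Wang, L.; Chen, Y.; and Lu, J. 2026. Sharp Characterization of Bias in Post-Bandit Inference. arXiv:2608.01069.

## Index of the Appendix

- Appendix A proves three lemmas on the estimator and the perturbation.
- Appendix B.1 proves Theorem 1.
- Appendix B.2 proves Theorem 2, which the upper bounds do not use.

## A Key Lemmas

**Lemma 1.** *We have $\eta_t(\theta)\ge\max\{T_t(\theta),(t-1)/v(\theta)\}$ and $0\le J(\theta)-\mu_t(\theta)\le\rho_t(\theta)/4$.*

*Proof.* The first claim follows from $S_N\ge N_\theta p_\theta$ and the convexity of $x\mapsto1/x$. For the second, truncating $w=p_\theta/S_N$ at a level $u\ge1/(\eta\rho)$ removes at most
$$\int(w-u)_+S_N\le\int\frac{w^2}{4u}S_N=\frac1{4u\eta}\le\frac\rho4.\qquad\square$$

**Lemma 2.** *For $\kappa>0$, each of the events*
$$Z_t(\theta)>(1+\kappa)\rho_t(\theta),\qquad Z_t(\theta)<-\sqrt{2\kappa}\,\rho_t(\theta)$$
*has probability at most $t^{K-1-\kappa\alpha}$. Each also has probability at most $t^{-\kappa\alpha+o(1)}$ as $t\to\infty$, where the $o(1)$ depends only on $K,\alpha,\kappa$.*

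*Proof.* Let $V$ be a sum of independent nonnegative variables whose second moments add up to at most $\sigma^2$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P(V-\mathbb EV<-x)\le e^{-x^2/(2\sigma^2)}.\tag{4}$$

*Fixed counts.* For deterministic $N$, we have $\int f_N^2S_N\le1/\eta$ and $\eta\rho^2=\alpha\log t$. So (4) bounds the probability of the lower deviation by $t^{-\kappa\alpha}$. Also $\eta\rho f_N\le\sqrt2$, and $e^x\le1+x+x^2$ on $[0,\sqrt2]$. Hence $\mathbb Ee^{\eta\rho Z(N)}\le e^{\eta\rho^2}$, and Markov's inequality gives the same bound for the upper deviation. Since $T_t$ takes at most $t^{K-1}$ values, the first assertion follows.

*Nearby counts.* Let $0<\delta\le1$ and $N\le N'\le(1+\delta)N$ coordinatewise. From $N$ to $N'$, both $S$ and $\eta$ grow by a factor in $[1,1+\delta]$, so $f_{N'}\le f_N\le(1+\delta)f_{N'}$. Therefore $(1+\delta)\check J(N')-\check J(N)$ is a sum of independent nonnegative variables. Their second moments add up to at most
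$$\delta^2\int f_{N'}^2S_N+4\int f_{N'}^2(S_{N'}-S_N)\le\frac{5\delta}{\eta(N')}.$$
Put $\varepsilon=\sqrt{10\delta(\kappa+K)}$. By (4), except with probability $t^{-(\kappa+K)\alpha}$,
$$Z(N)\le(1+\delta)Z(N')+\varepsilon\rho(N').\tag{5}$$

*Rounding the counts.* Split $\{0,\dots,t-1\}$ into $\{0\}$ and its intersections with the intervals $[(1+\delta)^j,(1+\delta)^{j+1})$. Round each coordinate of $N$ down and up within its block, obtaining $N^-$ and $N^+$. Each rounded vector takes at most $(2+\log_{1+\delta}t)^K$ values.

Fix $\kappa'\in(0,\kappa)$. Apply the fixed-count bounds with $\kappa'$ to all rounded vectors. Apply (5) to $(N^-,N)$ and $(N,N^+)$ for every possible value $N$ of $T_t$. Except with probability $2(2+\log_{1+\delta}t)^Kt^{-\kappa'\alpha}+2t^{-\kappa\alpha}$, we obtain
$$-(\sqrt{2\kappa'}+\varepsilon)\rho_t\le Z_t\le\big((1+\delta)(1+\kappa')+\varepsilon\big)\rho_t.$$
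For $\delta$ small enough in terms of $K,\kappa,\kappa'$, this excludes both events. As $\kappa'<\kappa$ was arbitrary, the second assertion follows. $\square$

Let $\mathrm{kl}(x)$ be the KL-divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(1/2)$. It satisfies $2(x-\frac12)^2\le\mathrm{kl}(x)\le4(x-\frac12)^2$. For integers $h\ge1$ and $h/2\le j\le h$, the method of types (Cover and Thomas 2006, Section 11.1) and Chernoff's bound give
$$\frac{e^{-h\,\mathrm{kl}(j/h)}}{h+1}\le\mathbb P\big(\mathrm{Bin}(h,1/2)\ge j\big)\le e^{-h\,\mathrm{kl}(j/h)}.\tag{6}$$

**Lemma 3.** *Conditionally on the past, and omitting $t$ and $\theta$:*

1. *$\mathbb P(\xi\ge0)\ge1/2$.*
2. *For $\kappa>0$ and either sign, $\mathbb P(\pm\xi>\sqrt{\kappa a/2}\,\rho+1/\eta)\le t^{-\kappa\alpha}$.*
3. *If $a>8$ and $0\le y\le1$, then $\mathbb P(\xi\ge y)\ge e^{-5-4\eta y^2/a}/(a\eta+2)$.*

*Proof.* Item 1 follows from the symmetry of the binomial. For item 2, $\eta\xi$ is within $1$ of the centered sum of the first $\lfloor a\eta\rfloor$ Bernoulli variables, to which Hoeffding's inequality applies. For item 3, use (6) with $h=\lceil a\eta\rceil$ and $j=\lceil h/2+y\eta\rceil\le h$, noting that
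$$h\,\mathrm{kl}(j/h)\le4(y\eta+1)^2/h\le4\eta y^2/a+5.\qquad\square$$

We will also use that $1/\eta_t\le\rho_t^2$ for $t\ge3$.

## B Proofs and Derivations

### B.1 Proof of Theorem 1

**Part (a).** Fix a suboptimal $\theta$ with gap $\Delta$, and let $\kappa\ge3$. Set
$$D=\Big(\frac\kappa3\Big)^2\frac{(94+16a)\alpha v^*(\theta)}{\Delta^2},\qquad \bar\rho=\frac{3\Delta}{\kappa\sqrt{94+16a}}<\frac19.$$
Suppose that $t-1\ge2D\log D$. Then $t-1\ge D\log t$, because $(t-1)/\log t$ is increasing and $1+2D\log D\le D^2$. By Lemma 1, both $\rho_t(\theta)$ and $\rho_t(\theta^*)$ are at most $\bar\rho$.

Apply Lemma 2 with parameter $\kappa$ and Lemma 3(2) with parameter $1$, from above for $\theta$ and from below for $\theta^*$. Outside these four exceptional events,
$$\begin{aligned}
I_t(\theta)&\le J(\theta)+\big(1+\kappa+1+\sqrt{a/2}+\tfrac19\big)\bar\rho,\\
I_t(\theta^*)&\ge J^*-\big(\tfrac14+\sqrt{2\kappa}+\sqrt{a/2}+\tfrac19\big)\bar\rho.
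\end{aligned}$$
The two errors add up to at most $\frac\kappa3(8+\sqrt{2a})\bar\rho$. This is less than $\Delta$, since $(8+\sqrt{2a})^2<94+16a$, so $\theta$ is not executed. Hence the expected number of executions of $\theta$ after round 1 is at most $2D\log D$ plus the sum over $t\ge2$ of the four exceptional probabilities.

For $\kappa=3$, the second assertion of Lemma 2 bounds this sum in terms of $K$ and $\alpha$. This gives $G(\alpha)+C(K,\alpha)$.

For $\kappa=\max\{3,1+(K-1)/\alpha\}$, the first assertion bounds it by
$$4\sum_{t\ge2}t^{-\alpha}\le\frac4{\alpha-1}\le\frac{\alpha+3}{\alpha-1}.$$
Finally, $\Delta\le1$, and the inequalities of Pinsker and Jensen give $\Delta\le\sqrt{2\,\mathrm{KL}(p_\theta\|p_{\theta^*})}\le\sqrt{2\log v}$. This proves (1) with $G(\bar\alpha)$, and $\bar\alpha=\alpha$ when $K\le2\alpha+1$. $\square$

**Part (b).** Here asymptotic notation depends only on $K,\alpha,a,\Delta_0$. For $t>K$, let $A_t$ be the event that every policy satisfies
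$$|Z_t|\le4\rho_t\quad\text{and}\quad|\xi_t|\le\sqrt{3a/2}\,\rho_t+1/\eta_t.$$
Lemmas 2 and 3 with $\kappa=3$ give $\mathbb P(A_t^c)=O(t^{-3})$.

We have $I_t-J=Z_t+(\mu_t+b_t-J)+\xi_t$, and the middle term lies in $[0,\rho_t]$. On $A_t$, if $\rho_t\le1$, it follows that $|I_t-J|\le(6+\sqrt{3a/2})\rho_t<\sqrt{12a}\,\rho_t$. Thus, on $A_t$, for every $\theta$ and every $\Delta\in(0,1]$,
$$T_t(\theta)\ge\frac{48a\alpha\log t}{\Delta^2}\quad\Longrightarrow\quad|I_t(\theta)-J(\theta)|<\frac\Delta2.\tag{7}$$

Call a round *low* if its largest index is at most $J^*-\Delta_0/2$, and *high* otherwise. By (7), a suboptimal $\theta$ is executed in at most $1+48a\alpha\log n/\Delta(\theta)^2$ high rounds $t\le n$ in which $A_t$ holds. It therefore suffices to show that $\sum_t\mathbb P(t\text{ is low})=O(1)$. Take $t$ large, and let $\Lambda$ be the set of rounds in $[t/2,t]$.

*If $t$ is low, few rounds of $\Lambda$ are high.* Suppose that $A_s$ holds for all $s\in\Lambda$, which fails with probability $O(t^{-2})$. If $t$ is low, (7) shows that every optimal policy has been executed $O(\log t)$ times. Also by (7), every suboptimal policy is executed in $O(\log t)$ high rounds of $\Lambda$. So $\Lambda$ contains $O(\log t)$ high rounds.

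*Having few high rounds is unlikely.* Let $r=\sqrt{a/8}>1$ and
$$F_s=\Big\{Z_s(\theta^*)\ge-\sqrt{2r\log s/\eta_s(\theta^*)}\Big\}.$$
This event is determined before the perturbations of round $s$. Lemma 2 with $\kappa=r/\alpha$ gives $\mathbb P(F_s^c)\le s^{-r+o(1)}$. By Markov's inequality, except with probability $t^{-r+o(1)}$, the event $F_s$ holds in at least half of the rounds of $\Lambda$, hence in at least $t/4$ of them.

On $F_s$, since $\check J_s+b_s\ge0$, we have
$$\check J_s(\theta^*)+b_s(\theta^*)\ge J^*-y,\qquad y=\min\Big\{1,\sqrt{2r\log s/\eta_s(\theta^*)}\Big\}.$$
If $y<\Delta_0/2$, round $s$ is high with conditional probability at least $1/2$. Otherwise $\eta_s(\theta^*)=O(\log t)$, and Lemma 3(3) applies with $4\eta y^2/a\le(\log t)/r$. In both cases the conditional probability is at least a deterministic $q=t^{-1/r-o(1)}$.

Since $1-(1-e^{-1})q\le e^{-q/2}$, successive conditioning gives
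$$\mathbb E\exp\sum_{s\in\Lambda}\Big(\frac q2\mathbf 1\{F_s\}-\mathbf 1\{s\text{ is high}\}\Big)\le1.$$
Applying Markov's inequality and collecting the exceptional events,
$$\mathbb P(t\text{ is low})\le O(t^{-2})+t^{-r+o(1)}+\exp\big(O(\log t)-qt/8\big).$$
This is summable because $r>1$. $\square$

**Part (c).** The first $K$ rounds cost at most $K$, so assume $n>K$. For $t>K$, let $E_t=\{Z_t(\theta^*)\ge-\frac34\rho_t(\theta^*)\}$. The first assertion of Lemma 2 and Lemma 3(2) give
$$\mathbb P(E_t^c)\le t^{K-1-9\alpha/32}\le t^{-2},\qquad \mathbb P(A_t^c)\le4Kt^{K-1-3\alpha}\le t^{-2}.$$
On $E_t$, Lemma 1 gives $I_t(\theta^*)\ge J^*+\xi_t(\theta^*)$.

Fix $\theta$ with gap $\Delta>0$, and put $\ell=48a\alpha\log n/\Delta^2$. Let $H_t$ be the event that $E_t$ holds, $T_t(\theta^*)<\ell$, and every policy other than $\theta^*$ has index below $J^*-\Delta/2$. By (7), executing $\theta$ on $A_t\cap E_t$ requires either $T_t(\theta)<\ell$ or $H_t$.

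Given the past, $H_t$ is independent of $\xi_t(\theta^*)$. On $H_t$, policy $\theta^*$ is executed whenever $\xi_t(\theta^*)\ge0$. Lemma 3(1) therefore yields
$$\sum_t\mathbb P(H_t,\theta_t=\theta)\le\sum_t\mathbb P(H_t,\theta_t=\theta^*)\le\ell+1.$$
So the expected number $x_\theta$ of executions of $\theta$ after round $K$ is at most $2(\ell+1)+2\sum_{t\ge3}t^{-2}\le3\ell$. This is the first bound. The second follows by Cauchy–Schwarz:
$$\sum_\theta\Delta(\theta)x_\theta\le\sum_\theta\sqrt{144a\alpha x_\theta\log n}\le12\sqrt{a\alpha Kn\log n}.\qquad\square$$

### B.2 Proof of Theorem 2

Constants in this subsection depend only on $a$ and $\alpha$. "With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$.

**The instance.** A trajectory is a single action. There are three kinds of policies:

- For $k\in[m]$, *coin* $k$ plays $(k,1)$ with probability $3/4$ and $(k,0)$ otherwise. The return is the second coordinate.
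- Each of $m$ *decoys* plays its own private action, with return $1-L^{-2}$.
- The optimal policy $\theta^*$ is uniform on $\{(k,1):k\in[m]\}$, so $J^*=1$.

Every $v(\theta)$ is infinite, so the first $K$ rounds execute each policy once. Let $(k_0,1)$ be the action then played by $\theta^*$. From now on, rounds range over $K<t\le n$, so that $\log t=L+O(\log L)$.

Consider the modified run in which $\theta^*$ is barred from selection, and let $W_t$ be its winning index. We show that w.h.p. $I_t(\theta^*)<W_t$ for all $t$. On that event the true run coincides with the modified one, and $R(n)\ge(n-1)L^{-2}$, as required.

Let $X_k(i)$ be the sum of the first $i$ returns of coin $k$, minus $3i/4$. In a given round, write $N_k=T_t(k)$, $X_k=X_k(N_k)$, and $Y_k=X_k/N_k$.

**Step 1: decoys and the optimal policy.** Every decoy has $\check J_t+\rho_t\ge1-L^{-2}$, because truncation affects it only when $\rho_t>1$. In each round, some decoy has $\xi_t\ge0$, except with probability at most $2^{-m}$.

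For $\theta^*$, the weight of $(k,1)$ is at most $4/(3mN_k)$, and $\eta_t(\theta^*)\ge3m/4$. Apply Lemma 3(2) with $\kappa=3$, and note that $Y_k\le1/4$. W.h.p., in all rounds,
$$W_t\ge1-L^{-2},\qquad I_t(\theta^*)\le1+\frac4{3m}\sum_kY_k+m^{-1/3}<1.4.\tag{8}$$

**Step 2: the index of a coin.** For $z\ge1$, define $y(z)\in(0,a/2)$ by $az\,\mathrm{kl}(\frac12+y(z)/a)=1$, and let
$$\psi(z)=\sqrt{\alpha/z}+y(z).$$
This function is smooth, has negative derivative, and tends to $0$. Put $z_0=3\alpha/2$, so that $\psi(z_0)>0.8$. Define $z_1$ by $\psi(z_1)=1/8$, and let $\bar N=\lceil z_1L\rceil$. Call a count $i$ *mature* if $z_0L\le i\le\bar N$. For mature $i$, set
$$u_k(i)=\frac34+\frac{X_k(i)}i+\psi(i/L),\qquad\varepsilon=L^{-3/4}.$$

For a coin $k\ne k_0$, the untruncated weight of $(k,1)$ is $1/(N_k+\frac4{3m})$, and $N_k\le\eta_t(k)\le N_k+\frac4{3m}$. At a mature count this weight is not truncated, so
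$$I_t(k)=u_k(N_k)+\xi_t(k)-y(N_k/L)+O(\log L/L).$$
For the events $I_t(k)>u_k(N_k)\pm\varepsilon$, the exponent $h\,\mathrm{kl}(j/h)$ in (6) is therefore $L\pm\Theta(L^{1/4})$, with $h=O(L)$. Hence, conditionally on the past,
$$\mathbb P\big(I_t(k)>u_k(N_k)+\varepsilon\big)\le\frac{L^{-9}}m,\qquad \mathbb P\big(I_t(k)>u_k(N_k)-\varepsilon\big)\ge\frac{L^9}m.\tag{9}$$

Define the *threshold* of coin $k$ as $u_k(N_k)-\varepsilon$ if $k\ne k_0$ and $N_k$ is mature, and as $\check J_t(k)+\rho_t(k)$ otherwise. Given the past, the indices reach their thresholds independently, each with probability at least $L^9/m$. The $\lceil m/L^2\rceil$ coins with the largest thresholds all fail to do so with probability at most $e^{-L^7}$. Thus, w.h.p., in every round,
$$\text{at most }m/L^2\text{ coins have a threshold above }W_t.\tag{10}$$

**Step 3: regular coins.** Call $k\ne k_0$ *regular* if both of the following hold:

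- $|X_k(j)-X_k(i)|\le\sqrt{j-i}\,\log L$ for all $0\le i<j\le\bar N$.
- $I_t(k)\le u_k(N_k)+\varepsilon$ in every round in which $N_k$ is mature.

By Hoeffding's inequality and (9), these conditions fail with probability $O(L^{-3})$. By Markov's inequality, w.h.p. all but $m/L^2$ coins are regular. Under (8), a regular coin has three properties.

(i) *Its count never exceeds $\bar N$.* At that count its index is at most $7/8+o(1)<W_t$.

(ii) *For mature $i<j$, we have $u_k(j)\le u_k(i)+\varepsilon$ and $|u_k(i+1)-u_k(i)|\le\varepsilon$.* A single step changes $u_k$ by $O(1/L)$, and
$$u_k(j)-u_k(i)\le\frac{O(\sqrt{j-i}\,\log L)-\Omega(j-i)}L\le O\Big(\frac{\log^2L}L\Big).$$

(iii) *Its threshold exceeds $1.4$ while $N_k\le\lceil z_0L\rceil$.* At the count $\lceil z_0L\rceil$, the threshold is $3/4+\psi(z_0)+o(1)>1.5$. At smaller counts, $\rho_t\ge0.8$. If $\rho_t\ge1.5$, the claim is immediate. Otherwise $N_k=\Omega(L)$, and the threshold is at least $\frac34\min\{1,1/\rho_t\}+\rho_t-o(1)>1.5$.

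**Step 4: two martingales.** Put $N_k'=\min\{N_k,\bar N\}$. As processes in $t$,
$$\sum_kX_k(N_k')\qquad\text{and}\qquad\sum_k\Big(X_k(N_k')^2-\tfrac3{16}N_k'\Big)\tag{11}$$
are mean-zero martingales with increments $O(L)$. By Azuma's inequality, w.h.p. both have absolute value at most $m^{2/3}$ in all rounds.

**Step 5: the negative bias.** Assume all the high-probability events above. The rest of the argument is deterministic. Fix a round $t$. By (8), we may assume that $W_t\le1.4$. Let $\lambda=\min_{K<s\le t}W_s\in[1-L^{-2},1.4]$, attained in round $s_0$.

Let $\mathcal G$ be the set of regular coins whose threshold in round $s_0$ is at most $\lambda$. By (10), $\mathcal G$ omits at most $2m/L^2$ coins.

Take $k\in\mathcal G$. By (i) and (iii), its count in round $s_0$ is mature and exceeds $\lceil z_0L\rceil$. By (ii), in round $t$ we have $u_k(N_k)\le\lambda+2\varepsilon$. At its last execution before $t$, its index was at least $\lambda$, so $u_k(N_k-1)\ge\lambda-\varepsilon$ by regularity. Using (ii) again,
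$$|u_k(N_k)-\lambda|\le2\varepsilon.$$

Choose $z\in[z_0,z_1]$ with $\psi(z)=\lambda-3/4$. The mean value theorem gives
$$\frac{N_k}{zL}-1=\beta_k(Y_k+e_k),\qquad|e_k|\le2\varepsilon,$$
where $\beta_k$ lies between two positive constants. Multiply by $Y_k$ and use $Y_k^2+e_kY_k\ge Y_k^2/2-2\varepsilon^2$ to obtain
$$Y_k\le\frac{X_k}{zL}-\frac{\beta_kX_k^2}{2\bar N^2}+O(\varepsilon^2).\tag{12}$$

The coins outside $\mathcal G$ contribute $O(m/L)$ and $O(m)$ to the two sums in (11). Therefore
$$\sum_{k\in\mathcal G}X_k=O(m/L),\qquad\sum_{k\in\mathcal G}X_k^2\ge\tfrac3{16}z_0L|\mathcal G|-O(m)=\Omega(mL).$$
Summing (12) over $\mathcal G$, and using $|Y_k|\le1$ for the other coins, gives
$$\frac1m\sum_kY_k\le O(L^{-2})-\Omega(L^{-1})+O(L^{-3/2})=-\Omega(L^{-1}).$$
By (8), $I_t(\theta^*)\le1-\Omega(L^{-1})<1-L^{-2}\le W_t$ for large $m$, uniformly in $t$. $\square$
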